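\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{hypothesis}{Hypothesis}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\Ev}{\mathcal{E}}

\title{Regularized Least Squares Regression without Cross-Validation: The Optimal Function of the Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regularization term that is a function of the reproducing kernel Hilbert space (RKHS) norm selects a ridge parameter from the data. It has been suggested that a well chosen term could make cross-validation unnecessary. We determine when this is true. The \emph{price} of a term is the worst ratio, over all targets, of its risk to the risk of optimally tuned kernel ridge regression. For the Gaussian kernel in dimension $d$, with any fixed width, any bounded input density on a cube and unit noise variance, the term $\psi(\|f\|_\h^2)/n$ has price tending to one if and only if $\psi(u)\sim\frac{2}{d!}(\log u/\log\log u)^d$. Every power of the norm has price at least $n^{1/2-o(1)}$. For eigenvalues of order $j^{-1/p}$, no function of the norm has bounded price. The least price is of exact order $n^{2p/((p+2)(p^2+4p+2))}$, and it is attained by the power $m=2p/(1+p)$ and by no other power. More generally, under a tail condition on the spectrum of the Gram matrix, we compute the least price up to a factor of its own logarithm.
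\end{abstract}

\section{Introduction}

A regularized learning algorithm is only as good as its regularization parameter. For kernel ridge regression (KRR), this parameter is usually chosen by estimating the risk of many candidates. The method is well understood: Mallows' $C_L$ and, under further conditions, generalized cross-validation do asymptotically as well as the best parameter for the target at hand~\cite{Li,Kneip,AB}.

Another possibility is to change the shape of the regularization term. When $\lambda\|f\|_\h^2$ is replaced by a different increasing function of the norm, the solution stays on the regularization path of KRR, but its position on the path depends on the outputs. A single minimization then performs both the fit and the tuning. Our goal is to find out how good this implicit tuning can be.

The question has its origin in three papers. Mendelson and Neeman~\cite{MN} showed that, for eigenvalues of order $j^{-1/p}$ and bounded eigenfunctions, a term growing like $\|f\|_\h^{2p/(1+p)}$ is sufficient up to logarithms. Steinwart et al.~\cite{SHS} proved that all exponents $m\ge1$ give the same learning rates once $\lambda$ is tuned, and asked whether tuning is easier for some exponents than for others. Audiffren and Kadri~\cite{AK} gave an algorithm for $m$-power regularized least squares regression ($m$-RLSR) and proposed it as a parameter-free alternative to cross-validation. They take $m=2p/(1+p)$ and $\lambda=n^{-1/(1+p)}$, or $m\in\{1/2,1\}$ and $\lambda=1/n$ for the Gaussian kernel, and their comparison with tuned KRR is experimental. The bounds of \cite{MN,SHS} cannot settle this comparison, because they involve a penalized approximation error which may be much larger than the risk of tuned KRR.

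Two other lines of work are close to ours. The marginal likelihood rule is known to undersmooth very smooth targets~\cite{Wahba,SVZ}. It corresponds to one particular function of the norm, whereas our lower bounds cover all of them. For Gaussian kernels of fixed width, polynomial and minimax rates with exponentially small ridge parameters were obtained in \cite{LB,LR,DL}. There the parameter is set from the smoothness of the target, by risk estimation or by validation.

We compare functions of the norm with optimally tuned KRR target by target, and we call the worst ratio of risks the price. Our results are as follows:
\begin{itemize}
\item for the Gaussian kernel, we find the regularization term with price tending to one, we show that it is asymptotically unique, and we show that every power of the norm fails (Theorem~\ref{th:gauss}),
\item we deduce an algorithm which uses neither a regularization parameter nor the noise level, and which predicts at new points asymptotically as well as optimally tuned KRR (Theorem~\ref{th:pred}),
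\item for a general Gram matrix with a regular tail, we express the least price in terms of the eigenvalues, and we characterize when it is bounded (Theorem~\ref{th:general}),
\item for polynomial decay, we obtain the exact order of the least price, and we prove that $m$-RLSR attains it for exactly one exponent, with a new value of $\lambda$ (Theorem~\ref{th:poly}).
\end{itemize}

\section{Problem Overview}

This section defines the price and collects the tools shared by the proofs.

\smallskip
\textbf{Notation.}
Let $\h$ be an RKHS with kernel $k$. We observe $y_i=f^*(x_i)+\varepsilon_i$ for $1\le i\le n$, where $n\ge2$. The $\varepsilon_i$ are independent, centered and uniformly sub-Gaussian, and are independent of the inputs. Their variance is one, except in Theorem~\ref{th:pred}. Expectations are conditional on the inputs. The Gram matrix $K$ is assumed invertible, and $\mu_1\ge\dots\ge\mu_n>0$ are the eigenvalues of $K/n$. We write $\|f\|_n^2=\frac1n\sum_if(x_i)^2$. The letters $c,C$ denote positive constants which may depend on the sub-Gaussian constant and on the constants in the hypotheses, but not on $n$ or on the target.

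\smallskip
\textbf{Norm-regularized least squares.}
A \emph{penalty} is a nondecreasing, lower semicontinuous function $\Omega:[0,\infty)\to[0,\infty]$ with $\Omega(0)<\infty$. It may depend on $n$ and on the inputs. Let $\hat f_\Omega$ be a minimizer of
\begin{equation}\label{eq:start}
\frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\Omega(\|f\|_\h)
\end{equation}
in the span of the $k(\cdot,x_i)$. All results hold for every measurable choice of minimizer. The penalty $\lambda r^m$ gives $m$-RLSR. We denote by $\hat f_\gamma$ the KRR solution, for which $\Omega(r)=\gamma r^2$, including the limits $\gamma=0$ and $\gamma=\infty$.

\begin{definition}[Price]
For $\tau\ge1$, the price of $\Omega$ and the least price are
\[
\Pi_\tau(\Omega)=\sup_{\|f^*\|_n\le1}\frac{\E\|\hat f_\Omega-f^*\|_n^2}{\max\{\min_\gamma\E\|\hat f_\gamma-f^*\|_n^2,\ \tau/n\}},\qquad \Pi^*_\tau=\inf_\Omega\Pi_\tau(\Omega).
\]
\end{definition}
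Some floor $\tau/n$ is needed, since the best KRR has zero risk when $f^*=0$. In our main results the floor is parametric, or parametric up to logarithms.

\smallskip
\textbf{Spectral coordinates.}
In an orthonormal eigenbasis $e_1,\dots,e_n$ of $K$, write the vector of outputs as $z=\theta+\xi$, with signal $\theta$ and noise $\xi$. The admissible targets are those with $\|\theta\|^2\le n$. A function $f$ in the span whose values have coordinates $w$ satisfies $n\|f\|_\h^2=|w|^2:=\sum_jw_j^2/\mu_j$. Hence \eqref{eq:start} becomes
\begin{equation}\label{eq:seq}
W(z)=\min_w\ \|z-w\|^2+\omega(|w|),\qquad\omega(r)=n\Omega(r/\sqrt n).
\end{equation}
KRR gives $w_\gamma=(h_jz_j)_j$, where $h_j=h_j(\gamma)=\mu_j/(\mu_j+\gamma)$. A minimizer $\hat w$ of \eqref{eq:seq} is the projection of $z$ on the ellipsoid $\{|w|\le|\hat w|\}$, so $\hat w=w_{\hat\gamma}$ for some $\hat\gamma\in[0,\infty]$. Put $\hat h_j=h_j(\hat\gamma)$ and
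\begin{gather*}
N(\gamma)=\sum_jh_j,\qquad V(\gamma)=\sum_jh_j^2,\qquad M(\gamma)=\#\{j:\mu_j\ge\gamma\},\\
A(\gamma)=\sum_j(1-h_j)\theta_j^2,\qquad B(\gamma)=\sum_j(1-h_j)^2\theta_j^2,\\
L(\gamma)=\|w_\gamma-\theta\|^2,\qquad S(\gamma)=\|z-w_\gamma\|^2-\|\xi\|^2.
\end{gather*}
The risk of KRR is $R(\gamma)=\E L(\gamma)=B(\gamma)+V(\gamma)$. Let $R^*=R(\gamma^*)$ be its minimum and let $\hat L=L(\hat\gamma)$. The price is the supremum of $\E\hat L/\max\{R^*,\tau\}$. We will use that $M\le\min\{2N,4V\}$, that $\hat L\le2\|\theta\|^2+2\|\xi\|^2$, and that
\[
B(t\gamma)\le t^2B(\gamma),\qquad N(\gamma/t)\le tN(\gamma)\qquad(t\ge1).
\]

\smallskip
\textbf{Control of the noise.}
The next lemma is of a standard type, see \cite{Kneip,AB}. It is proved in Appendix~\ref{app:noise}.

\begin{lemma}\label{lem:noise}
(a) There is a random variable $Z\ge0$, depending only on $\xi$, such that $\E Z\le C$ and, for all $\gamma$ and $l$,
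\[
\sum_jh_j\xi_j^2\le\tfrac32N(\gamma)+Z,\qquad\sum_{j\le l}\xi_j^2\ge\tfrac l2-Z.
\]
(b) Let $\|\theta\|^2\le n^2$. There is an event $\Ev$ of probability at least $1-Cn^{-2}$ on which, for all $\gamma\in[0,\infty]$, all $\epsilon\in(0,1)$ and all intervals $I$ of indices,
\begin{gather}
|L(\gamma)-R(\gamma)|+|S(\gamma)+2N(\gamma)-R(\gamma)|\le\epsilon R(\gamma)+C\epsilon^{-1}\log n,\label{eq:mallows}\\
\sum_{j\in I}z_j^2\ge\tfrac12\#I-C\log n,\qquad\big|\|\xi\|^2-n\big|\le C\sqrt{n\log n}.\label{eq:blocks}
\end{gather}
\end{lemma}

For admissible targets, the complement of $\Ev$ contributes at most $C$ to $\E\hat L$, by the Cauchy--Schwarz inequality. Let $\log n\ll\tau\le n/2$. By \eqref{eq:mallows}, Mallows' rule, which minimizes $S+2N$, has price at most $1+o(1)$ for every Gram matrix. No choice of $\gamma$ has price below $1-o(1)$, by \eqref{eq:mallows} applied to $\theta=\sqrt ne_n$, for which $R^*\ge n/2$. The price therefore measures what is lost by giving up risk estimation.

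\section{Logarithmically Regularized Least Squares Regression Algorithm}\label{sec:gauss}

We begin with the kernel used in the experiments of \cite{AK}. It corresponds formally to $p=0$, where the exponent $2p/(1+p)$ degenerates.

\begin{hypothesis}\label{hyp:gauss}
The kernel is Gaussian with an arbitrary fixed width. The inputs $x_1,x_2,\dots$ are i.i.d.\ with a bounded density supported in a cube $Q\subset\R^d$.
\end{hypothesis}

Set $\tau_n=1+\log^{d+1}n$ and define the increasing function
\[
\Delta(u)=\frac1{d!}\left(\frac{\log(u+16)}{\log\log(u+16)}\right)^d,\qquad u\ge0.
\]

\begin{theorem}\label{th:gauss}
Under Hypothesis~\ref{hyp:gauss}, the following holds for almost every input sequence.
\begin{enumerate}
\item[(a)] Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing and lower semicontinuous. The price $\Pi_{\tau_n}$ of the term $\psi(\|f\|_\h^2)/n$ tends to one if and only if $\psi(u)/\Delta(u)\to2$ as $u\to\infty$.
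\item[(b)] For every $m>0$ and all large $n$, the price $\Pi_{\tau_n}$ of $m$-RLSR is at least $c\sqrt n/\tau_n$, whatever the value of $\lambda$.
\end{enumerate}
\end{theorem}

The function $\Delta$ involves neither the width nor the input density. The proof rests on the fact that, for this kernel, the norm of a ridge solution reveals its number of degrees of freedom, whatever the target.

For nonnegative quantities, write $X\preceq Y$ if for every $\epsilon>0$ we have $X\le(1+\epsilon)Y+C_\epsilon\log^dn$ on $\Ev$. The constant $C_\epsilon$ may depend on the input sequence and on $\psi$, but not on $n$, $\gamma$, $\theta$ or the noise. Write $X\simeq Y$ if $X\preceq Y$ and $Y\preceq X$. Since $x/\log x$ is $1$-Lipschitz on $[e,\infty)$,
\begin{equation}\label{eq:slow}
\Delta(n^au)\simeq\Delta(u)\quad\text{for each fixed }a.
\end{equation}

\begin{lemma}\label{lem:df}
Under Hypothesis~\ref{hyp:gauss}, almost surely and uniformly in $\gamma\in[0,\infty]$,
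\[
V(\gamma)\simeq N(\gamma)\simeq\min\{n,\Delta(1/\gamma)\}\simeq\min\{n,\Delta(\|\hat f_\gamma\|_\h^2)\}.
\]
Moreover $N(n^a\mu_l)\simeq l$ uniformly in $l\le n$, for each fixed $a\in\R$.
\end{lemma}

\begin{proof}
The first two equivalences concern only the spectrum, and are proved in Appendix~\ref{app:spec}. Together with \eqref{eq:slow} they give $N(n^a\gamma)\simeq N(\gamma)$. We also have
\[
N(n\gamma)-1\le\#\{j:\mu_j>\gamma\}\le M(\gamma)\le N(\gamma/n)+1.
\]
Hence $M(\gamma)\simeq N(\gamma)$, and taking $\gamma=\mu_l$ gives the last assertion.

On $\Ev$ we have $\|\hat f_\gamma\|_\h^2\le\|z\|^2/(n\gamma)\le Cn/\gamma$, so $\Delta(\|\hat f_\gamma\|_\h^2)\preceq\Delta(1/\gamma)$. It remains to show that $M(\gamma)\preceq\Delta(\|\hat f_\gamma\|_\h^2)$. Fix $\epsilon\in(0,1)$. We may assume that $M(\gamma)\ge C_\epsilon\log n$. Let $l=\lceil(1-\epsilon)M(\gamma)\rceil$ and $I=[l,M(\gamma)]$. By \eqref{eq:blocks}, $\sum_Iz_j^2\ge1$. On $I$ we have $h_j\ge1/2$ and $\mu_j\le\mu_l$, so $\|\hat f_\gamma\|_\h^2\ge1/(4n\mu_l)$. Therefore
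\[
(1-\epsilon)M(\gamma)\le l\preceq N(\mu_l)\preceq\Delta(1/\mu_l)\preceq\Delta(\|\hat f_\gamma\|_\h^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gauss}]
We work on $\Ev$. In (a), the selected parameter $\hat\gamma$ minimizes $\Gamma(\gamma)=S(\gamma)+\psi(\|\hat f_\gamma\|_\h^2)$.

\emph{Sufficiency.} Let $\psi/\Delta\to2$ and fix $\epsilon\in(0,1)$. Lemma~\ref{lem:df} gives $2N(\gamma)\preceq\psi(\|\hat f_\gamma\|_\h^2)$ and $N(\gamma)\preceq R(\gamma)$. By \eqref{eq:mallows},
\[
\Gamma(\gamma)\ge(1-\epsilon)R(\gamma)-C_\epsilon\log^dn\quad\text{for all }\gamma.
\]
Suppose that $R^*\le(1-\epsilon)n$. For large $n$, the last minimum in Lemma~\ref{lem:df} is then smaller than $n$ at $\gamma^*$. So $\psi(\|\hat f_{\gamma^*}\|_\h^2)\simeq2N(\gamma^*)$, and $\Gamma(\gamma^*)\le(1+\epsilon)R^*+C_\epsilon\log^dn$. If instead $R^*>(1-\epsilon)n$, we use $\Gamma(\infty)\le(1+\epsilon)n+C_\epsilon\log n$. As $\epsilon$ is arbitrary, $R(\hat\gamma)\preceq R^*$. Hence $\hat L\preceq R^*$, and the price tends to one.

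\emph{Necessity.} Let $u\to\infty$ along a sequence on which $\psi(u)/\Delta(u)\to c_\psi\in[0,\infty]\setminus\{2\}$. For constants $\alpha,\beta\in[1/2,2]$ to be chosen, set
\[
D=\Delta(u),\quad n=\lceil D^2\rceil,\quad l=\lceil\alpha D\rceil,\quad\theta=\sqrt{\beta D}\,e_l,\quad\gamma_1=\mu_l/n.
\]
Then $\tau_n=o(D)$, $R(\infty)=\beta D$ and $R(\gamma_1)=\alpha D+o(D)$. We show that
\begin{equation}\label{eq:max}
\hat L\ge\max\{\alpha,\beta\}D-o(D)
\end{equation}
for some $\alpha\ne\beta$, which keeps the price away from one. We may assume that $\hat L\le3D$. Put $x=N(\hat\gamma)/D$ and $y=B(\hat\gamma)/D$. By \eqref{eq:mallows} and Lemma~\ref{lem:df}, up to errors $o(D)$,
\[
\hat L=(x+y)D,\qquad S(\hat\gamma)=(y-x)D,\qquad\Delta(\|\hat f_{\hat\gamma}\|_\h^2)=xD.
\]
There are two alternatives. Either $\hat\gamma\le n\mu_l$, and then $x\ge\alpha-o(1)$. Or $\hat\gamma>n\mu_l$, and then $y=\beta-o(1)$.

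If $c_\psi>2$, take $\delta\in(0,1/4)$ with $c_\psi>2+4\delta$, and let $\alpha=1+\delta$, $\beta=1+2\delta$. The second alternative gives \eqref{eq:max} directly. In the first, $\|\hat f_{\hat\gamma}\|_\h^2>u$. Then $\Gamma(\hat\gamma)\le\Gamma(\infty)$ yields $y-x+2+4\delta\le\beta+o(1)$, so that $x\ge\beta-o(1)$.

If $c_\psi<2$, take $\delta\in(0,1/4)$ with $c_\psi<2-4\delta$, and let $\alpha=1-\delta$, $\beta=1-2\delta$. The first alternative gives \eqref{eq:max} directly. For the second, note that $\|\hat f_{\gamma_1}\|_\h^2<u$ and $S(\gamma_1)=-\alpha D+o(D)$. Then $\Gamma(\hat\gamma)\le\Gamma(\gamma_1)$ yields $y-x\le1-3\delta+o(1)$. Hence $x\ge\delta-o(1)$ and $x+y\ge\alpha-o(1)$.

\emph{Powers.} Let $\omega(r)=\Lambda r^m$ and $l=\lceil\sqrt n\rceil$. By the last assertion of Lemma~\ref{lem:df}, $\mu_{2l}/\mu_l$ tends to zero faster than any power of $n$.

Suppose that $\omega(\sqrt{n/(4\mu_{2l})})>5n$, and take $\theta=\sqrt ne_{2l}$. Comparison with $w=0$ gives $\omega(|\hat w|)\le\|z\|^2\le5n$. Thus $\hat w_{2l}<\sqrt n/2$ and $\hat L\ge n/4$, whereas $R^*\le R(\mu_{2l}/n)\le3l$.

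In the opposite case take $\theta=0$, so that $R^*=0$. Since $|w_{\mu_l}|^2\le2n/\mu_l$, we have $\omega(|w_{\mu_l}|)\le5n(8\mu_{2l}/\mu_l)^{m/2}\le1$. Therefore $S(\hat\gamma)\le S(\mu_l)+1$. For $\theta=0$ we have $-S(\gamma)\simeq N(\gamma)\simeq L(\gamma)$, and so $l\preceq\hat L$. In both cases the price is at least $c\sqrt n/\tau_n$.
\end{proof}

\smallskip
\textbf{Unknown noise level and prediction at new points.}
The optimal term is proportional to the noise variance. This last parameter disappears if the criterion is written in the multiplicative form that Shibata~\cite{Shibata} used for variable selection. Let $\tilde f$ minimize
\begin{equation}\label{eq:free}
\Big(1+\frac2n\Delta(\|f\|_\h^2)\Big)\sum_{i=1}^n(y_i-f(x_i))^2\quad\text{subject to}\quad\Delta(\|f\|_\h^2)\le\frac n{\log n}
\end{equation}
in the span of the $k(\cdot,x_i)$. Let $\|\cdot\|_2$ be the $L_2$ norm for the law of the inputs.

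\begin{theorem}\label{th:pred}
Assume Hypothesis~\ref{hyp:gauss}, with a density that is also bounded away from zero on $Q$. Let the noise have any variance $\sigma^2>0$, and let $f^*$ be a fixed function in the H\"older space $C^\nu(Q)$, with $\nu>d/2$. For every $\epsilon>0$, with probability tending to one,
\[
\|\tilde f-f^*\|_2^2\le(1+\epsilon)\inf_{\gamma\ge0}\E\|\hat f_\gamma-f^*\|_2^2+\frac{\tau_n}n+\Big(\frac{\log^3n}n\Big)^{\nu/d}.
\]
Moreover $\|\tilde f-f^*\|_2^2=O_\P(n^{-2\nu/(2\nu+d)})$.
\end{theorem}

The proof is in Appendix~\ref{app:pred}. For $\nu>d$ the remainder is $O(\tau_n/n)$. The second assertion is the minimax rate, which the single objective \eqref{eq:free} attains for all $\nu>d/2$ at once.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1}\quad Logarithmically Regularized Least Squares Regression\\
\hline
\textbf{Input:} training data $(x_1,y_1),\dots,(x_n,y_n)$\\
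1. \textbf{Spectrum:} diagonalize the Gaussian Gram matrix $K$\\
2. \textbf{Scalar problem:} minimize \eqref{eq:free} over the feasible $\hat f_\gamma$ with $\gamma\in\{1,n^{-1},\dots,n^{-n}\}$\\
3. \textbf{Output:} the coefficients $(K+n\gamma I)^{-1}(y_1,\dots,y_n)^\top$ at the minimizer\\
\hline
\end{tabular}
\end{center}

\textbf{Implementation and complexity.}
Problem \eqref{eq:free} is not convex, but its solutions lie on the ridge path, and Theorem~\ref{th:pred} also holds for the finite search of Algorithm~1. After the diagonalization, each candidate costs $O(n)$ arithmetic operations. The ridge parameters involved are very small and call for extended precision. The equivalences of Lemma~\ref{lem:df} are also slow to set in, so we make no claim about moderate sample sizes.

\section{Price Analysis for General Kernels}

We now take arbitrary fixed inputs and an arbitrary kernel. Our only assumption is a tail condition, similar to the regularity condition of \cite{YPW}. It allows arbitrary gaps in the spectrum.

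\begin{hypothesis}\label{hyp:tail}
There is $\kappa$ such that $\sum_{j\ge l}\mu_j\le\kappa l\mu_l$ for all $l\le n$.
\end{hypothesis}

Splitting the sum that defines $N$ gives the first two of the following bounds. The third, for integers $P\ge2$ with $Ps\le n$, follows from $(P-1)s\mu_{Ps}\le\sum_{j\ge s}\mu_j$:
\begin{equation}\label{eq:tail}
N(\mu_l)\le(1+\kappa)l,\qquad N(\gamma)\le(1+\kappa)(M(\gamma)+1),\qquad\mu_{Ps}\le\frac{\kappa\mu_s}{P-1}.
\end{equation}

\begin{definition}[Spectral index]
For an integer $s\le n$, let
\[
\rho(s)=\max_{j\le s}\min\Big\{\frac n{\mu_j},\frac{s\mu_j}{\mu_s^2}\Big\}.
\]
The index $P_\tau$ is the least integer $P\ge1$ such that
\begin{equation}\label{eq:index}
\mu_{Ps}\,\rho(s)\le P\,M\big(\mu_{Ps}/\sqrt P\big)\quad\text{for all integers }s\in[\tau,n/P].
\end{equation}
\end{definition}

Up to constants, $\rho(s)$ is the largest value of $|\theta|^2$ for an admissible target on the first $s$ coordinates with $R(\mu_s)$ of order $s$. Bounding a minimum by a geometric mean gives $\rho(s)\le\sqrt{ns}/\mu_s$.

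\begin{theorem}\label{th:general}
Under Hypothesis~\ref{hyp:tail}, for all $n$ and all $\tau\ge1$,
\[
cP_\tau\le1+\Pi^*_\tau\le CP_\tau\log(2P_\tau).
\]
In particular, a bounded price is achievable if and only if $P_\tau$ is bounded.
\end{theorem}

The lower bound comes from an exchange argument, valid for every Gram matrix. A penalty cannot distinguish a small rough component from a large smooth component of the same norm. If it lets the first one through, it must undersmooth the second.

\begin{lemma}[Exchange]\label{lem:exchange}
There are constants $c_0,l_0>0$ with the following property. Let $l\ge l_0$, $\mu_i\ge2^{11}\mu_l$, $b\ge1$ and $\bar a=\frac b2\sqrt{\mu_i/\mu_l}$. For every penalty, either $\E\hat L>b^2/16$ at $\theta=be_l$, or $\E\hat L\ge c_0l$ at $\theta=ae_i$ for some $a\in[\bar a/2,\bar a]$.
\end{lemma}

\begin{proof}
We use the same noise $\xi$ for all targets. Suppose that the first alternative fails, and let $v$ be the solution for $z=\xi+be_l$. If $l_0$ is large, Markov's inequality shows that each of the conditions
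\[
v_l\ge b/2,\qquad\xi_i^2+\xi_l^2\le8,\qquad Z\le l/4
\]
fails with probability at most $1/4$. Fix a $\xi$ for which all three hold.

Replace the coordinates $l$ and $i$ of $v$ by $0$ and $\bar a$. This does not increase $|v|$, since $\bar a^2/\mu_i=b^2/(4\mu_l)$. Hence
\[
W(\xi+\bar ae_i)\le W(\xi+be_l)+\xi_i^2+\xi_l^2.
\]
Setting to zero the coordinate $l$ of the solution for $z=\xi$ shows that $W(\xi+be_l)\le W(\xi)+(b+\xi_l)^2$. Together these give
\begin{equation}\label{eq:incr}
W(\xi+\bar ae_i)-W(\xi)\le24b^2.
\end{equation}

The function $W(z)-\|z\|^2$ is a minimum of affine functions of $z$. It is therefore concave, with supergradient $-2\hat w(z)$. Consequently $a\mapsto W(\xi+ae_i)$ is locally Lipschitz, and its derivative is almost everywhere $2(a+\xi_i)g(a)$, where $g(a)\in[0,1]$ is the value of $1-\hat h_i$ at $z=\xi+ae_i$. The negative part of this derivative has integral at most $\xi_i^2\le8$ over $a\ge0$. Since $\bar a\ge12$, we have $a+\xi_i\ge\bar a/4$ for $a\ge\bar a/2$. So \eqref{eq:incr} implies
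\[
\frac2{\bar a}\int_{\bar a/2}^{\bar a}g(a)\,da\le\frac{128b^2}{\bar a^2}=2^9\frac{\mu_l}{\mu_i}.
\]
On at least half of the interval, $g(a)\le2^{10}\mu_l/\mu_i\le1/2$, and then $\hat\gamma=\mu_ig/(1-g)\le2^{11}\mu_l$. For these $a$ we have $\hat h_j\ge2^{-12}$ for all $j\le l$, so
\[
\hat L\ge2^{-24}\sum_{j\le l,\,j\ne i}\xi_j^2\ge2^{-24}(l/4-8).
\]
Averaging over $a$ and $\xi$ gives the second alternative.
\end{proof}

For the upper bound we use penalties in variational form, a familiar device in kernel learning~\cite{MP}:
\begin{equation}\label{eq:var}
\omega(r)=\min_{\gamma\in G}\{\gamma r^2+\Phi(\gamma)\},\qquad G\subset(0,\infty],\quad\Phi\ge0,
\end{equation}
with $\infty\cdot0=0$. Minimizing first in $w$ shows that $\hat w=w_{\hat\gamma}$, where $\hat\gamma$ minimizes $\sum_j(1-h_j)z_j^2+\Phi(\gamma)$ over $G$. The choice $\Phi(\gamma)=\sum_j\log(1+\mu_j/\gamma)$ is the marginal likelihood rule, which is thus subject to our lower bounds.

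\begin{lemma}\label{lem:upper}
For the penalty \eqref{eq:var} and every $\gamma\in G$,
\begin{align}
\hat L&\le4B(\gamma)+2\Phi(\gamma)+6N(\gamma)+3N(\hat\gamma)+4Z,\label{eq:u1}\\
\Phi(\hat\gamma)-\Phi(\gamma)&\le2A(\gamma)+3N(\hat\gamma)+2Z\quad\text{if }\hat\gamma\le\gamma.\label{eq:u2}
\end{align}
Moreover, if $\|\theta\|^2\le n$ and $s:=\lfloor4\max\{R^*,\tau\}\rfloor+1\le n$, then
\begin{equation}\label{eq:u3}
B(\mu_s)\le s/4,\qquad A(\gamma)\le s+2\gamma\rho(s)\quad\text{for all }\gamma>0.
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:noise}(a) gives $L\le2B+3N+2Z$ along the whole path. If $\hat\gamma\le\gamma$, then $B(\hat\gamma)\le B(\gamma)$, and \eqref{eq:u1} follows. If $\hat\gamma>\gamma$, it follows from the triangle inequality and
\[
\|\hat w-w_\gamma\|^2\le\sum_j(h_j-\hat h_j)z_j^2\le\Phi(\gamma).
\]
For \eqref{eq:u2}, write
\[
\Phi(\hat\gamma)-\Phi(\gamma)\le\sum_j(\hat h_j-h_j)z_j^2\le2\sum_j(1-h_j)\theta_j^2+2\sum_j\hat h_j\xi_j^2.
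\]

Since $M(\gamma^*)\le4R^*<s$, we have $\mu_s<\gamma^*$ and $B(\mu_s)\le R^*\le s/4$. This implies $\sum_{j>s}\theta_j^2\le s$ and $\sum_{j\le s}\theta_j^2\mu_s^2/\mu_j^2\le s$. By the definition of $\rho$,
\[
\frac1{\mu_j}\le\rho(s)\Big(\frac1n+\frac{\mu_s^2}{s\mu_j^2}\Big)\qquad(j\le s).
\]
Hence $\sum_{j\le s}\theta_j^2/\mu_j\le2\rho(s)$, and we conclude with $1-h_j\le\min\{1,\gamma/\mu_j\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
\emph{Lower bound.} Given $\Omega$, let $P=\lceil C_1(1+\Pi_\tau(\Omega))\rceil$ with $C_1$ large. Suppose that \eqref{eq:index} fails at some $s$, and let $i\le s$ attain the maximum in $\rho(s)$. Set
\[
l=Ps,\qquad J=M(\mu_l/\sqrt P)\ge l,\qquad b^2=PJ<\mu_l\rho(s).
\]
By \eqref{eq:tail}, Lemma~\ref{lem:exchange} applies. All its targets are admissible, because
\[
b^2\le\bar a^2\le\mu_i\rho(s)=\min\{n,s\mu_i^2/\mu_s^2\}.
\]
At $\theta=be_l$ we have $R(\mu_l/\sqrt P)\le CJ$, and so $\E\hat L\le Cb^2/C_1$. At $\theta=ae_i$ with $0\le a\le\bar a$ we have $R(\mu_s)\le Cs$, and so $\E\hat L\le Cl/C_1$. For large $C_1$ this contradicts the lemma. Thus $P_\tau\le P$.

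\emph{Upper bound.} Let $P=P_\tau$. In \eqref{eq:var}, let $G$ consist of the points $\gamma_t=\mu_{2^t}$ with $1\le2^t\le n$, and let
\[
\Phi(\gamma)=(13+6\kappa)P\sum_{t:\,\gamma_t>\gamma}M(\gamma_t/\sqrt P).
\]
Fix an admissible target and let $s$ be as in Lemma~\ref{lem:upper}. We must show that $\E\hat L\le CPs\log(2P)$. Since $\E\hat L\le4n$, we may assume that $Ps\le n/2$.

Let $t$ be the least index with $\hat\gamma=\gamma_t$, and suppose that $2^{t-1}\ge Ps$. Put $J=M(\gamma_{t-1}/\sqrt P)\ge2^{t-1}$. By \eqref{eq:u3} and \eqref{eq:index}, $A(\gamma_{t-1})\le3PJ$. By \eqref{eq:tail}, $N(\hat\gamma)\le2(1+\kappa)J$. Then \eqref{eq:u2} at $\gamma_{t-1}$ gives
\[
(13+6\kappa)PJ\le6PJ+6(1+\kappa)J+2Z,
\]
so that $J\le2Z$. In all cases $2^t\le2Ps+4Z$, and therefore $\E N(\hat\gamma)\le CPs$.

Now apply \eqref{eq:u1} at the largest $\gamma\in G$ with $\gamma\le\sqrt P\mu_s$. The interval $[s,2s)$ contains a power of two, so this point exists and $N(\gamma)\le Cs$. Also $B(\gamma)\le PB(\mu_s)\le Ps$. Each index $t$ in the sum defining $\Phi(\gamma)$ has $\gamma_t>\sqrt P\mu_s$. Hence $2^t<s$ and
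\[
M(\gamma_t/\sqrt P)\le\min\{s,\ 2(1+\kappa)\sqrt P\,2^t\}.
\]
Summing over $t$ gives $\Phi(\gamma)\le CPs\log(2P)$.
\end{proof}

As an illustration, we locate the rate of decay at which a bounded price becomes possible.

\begin{corollary}
Let $\eta>1$, $0<a<1$ and $\tau=n^a$. Suppose that $\mu_j\asymp\exp(-\log^\eta j)$ uniformly in $j\le n$. Then $\Pi^*_\tau$ stays bounded if $\eta\ge2$, and tends to infinity if $\eta<2$.
\end{corollary}

\begin{proof}
Hypothesis~\ref{hyp:tail} holds, since $j^2\exp(-\log^\eta j)$ is eventually decreasing. If $\eta\ge2$, fix $P$ with $\log P\ge1/a$. For $s\ge\tau$ and large $n$ we have $\mu_{Ps}/\mu_s\le Cn^{-2}$, so the left side of \eqref{eq:index} is at most one.

If $\eta<2$, fix any $P$ and take $s=\lceil\tau\rceil$. The ratios $\mu_j/\mu_{j+1}$ are bounded, and $\mu_1/\mu_s\ge n$ for large $n$. So some $j\le s$ has $\mu_j/\mu_s\asymp\sqrt{n/s}$, and $\rho(s)\asymp\sqrt{ns}/\mu_s$. The left side of \eqref{eq:index} is then $n^{-o(1)}\sqrt{ns}$, while the right side is $O(s)$. Hence $P_\tau\to\infty$.
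\end{proof}

\section{The Optimal Exponent}

We finally turn to the setting for which $m$-RLSR was designed.

\begin{hypothesis}\label{hyp:poly}
There are $p\in(0,1)$ and $c_1,c_2>0$ such that $\mu_j\le c_2j^{-1/p}$ for all $j\le n$, and $\mu_j\ge c_1j^{-1/p}$ for $j\le c_1n$, with $c_1\le1$.
\end{hypothesis}

The standard example is a Sobolev space of order $d/(2p)$ on a cube, with inputs on a regular grid. Put
\[
q=p^2+4p+2,\qquad\zeta=\frac{2p}{(p+2)q},\qquad m^*=\frac{2p}{1+p}.
\]

\begin{theorem}\label{th:poly}
Under Hypothesis~\ref{hyp:poly}, the following holds for all large $n$.
\begin{enumerate}
\item[(a)] Every penalty has price $\Pi_1\ge cn^\zeta$.
\item[(b)] The $m$-RLSR algorithm with $m=m^*$ and $\lambda=n^{-(p+2)/q}$ has price $\Pi_1\le Cn^\zeta$.
\item[(c)] If $m>0$ is fixed and $m\ne m^*$, then $m$-RLSR has price $\Pi_1\ge n^{\zeta+\delta}$ for every $\lambda>0$, where $\delta=\delta(m,p)>0$.
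\end{enumerate}
\end{theorem}

\begin{proof}
Hypothesis~\ref{hyp:poly} implies Hypothesis~\ref{hyp:tail}: for $l\le c_1n$ sum the upper bounds, and for $l>c_1n$ use $\sum_{j\ge l}\mu_j\le n\mu_l$. It also gives $N(\gamma)\le C\gamma^{-p}$ for all $\gamma$.

(a) Let $s=\lceil n^{p/(p+2)}\rceil$ and $P=P_1$. Taking $j=1$ shows that $\rho(s)\ge cn$. If $Ps>c_1n$, then $P\ge cn^{2/(p+2)}\ge cn^\zeta$. Otherwise \eqref{eq:index} gives $n(Ps)^{-1/p}\le CP^{2+p/2}s$, that is, $P^{q/(2p)}\ge cn^{1/(p+2)}$. Theorem~\ref{th:general} concludes.

(b) From now on, let $P=n^\zeta$ and $T=P^{1+p/2}=n^{p/q}$. The penalty is
\[
\omega(r)=\lambda n^{1/(1+p)}r^{m^*}=T^{1/(1+p)}r^{m^*}.
\]
It has the form \eqref{eq:var} with $G=(0,\infty]$ and $\Phi(\gamma)=c_pT\gamma^{-p}$, where $c_p>0$ depends only on $p$. Fix an admissible target and let $s$ be as in Lemma~\ref{lem:upper}. Since $\E\hat L\le4n$, we may assume that $s\le c_1n$. Then
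\[
\rho(s)\le\min\Big\{\frac{\sqrt{ns}}{\mu_s},\frac{s\mu_1}{\mu_s^2}\Big\}\le Cs^{1+1/p}\min\{\sqrt{n/s},s^{1/p}\}\le Cs^{1+1/p}n^{1/(p+2)}.
\]
Let $\gamma=(Ps)^{-1/p}$. Since $n^{1/(p+2)}=TP^{1+1/p}$, \eqref{eq:u3} gives $A(\gamma)\le CTPs$. If $\hat\gamma\le\gamma$, then \eqref{eq:u2} reads
\[
c_pT\hat\gamma^{-p}\le CTPs+C\hat\gamma^{-p}+2Z.
\]
As $T\to\infty$, we get $\hat\gamma^{-p}\le C(Ps+Z)$, and this is trivially true if $\hat\gamma>\gamma$. Hence $\E N(\hat\gamma)\le CPs$. At the point $\sqrt P\mu_s$, each of $B$, $\Phi$ and $N$ is at most $CPs$. So \eqref{eq:u1} gives $\E\hat L\le CPs$.

(c) Choose $\delta>0$ with $\delta(1+1/p)<\min\{p/q,|m-m^*|/4\}$. Suppose that $\omega(r)=\Lambda r^m$ has price at most $P'=Pn^\delta$. Put $T'=(P')^{1+p/2}$. Since $q\ge6p$, we have $T'\le n^{1/3}$. Write $\hat r=|\hat w|$. If $\hat w\ne0$, differentiating \eqref{eq:seq} along the ray through $\hat w$ gives
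\begin{equation}\label{eq:ray}
\tfrac m2\,\omega(\hat r)=\hat\gamma\hat r^2=\sum_j\hat h_j(1-\hat h_j)z_j^2.
\end{equation}

Consider a target $\theta=be_l$ with $\E\hat L\le D$, where $1\le D\le b^2/16$ and $D=o(n)$. With positive probability, $\hat L\le4D$, $Z\le C$ and $\xi_l^2\le4$. On this event $\hat w_l\ge b/2$. Also $\hat L\ge\frac14(M(\hat\gamma)/2-Z-4)$, so that $M(\hat\gamma)\le CD$. It follows that
\begin{equation}\label{eq:spike}
\hat r^2\ge b^2/(4\mu_l),\qquad\hat\gamma\ge cD^{-1/p},\qquad\sum_j\hat h_j\xi_j^2\le CD.
\end{equation}
We apply this to two targets.

For the first, choose $l$ so that $r^2:=T'l^{1+1/p}$ is of order $n^{3/2}$ if $m>m^*$, and of order $n^{1/2}$ if $m<m^*$. Let $b^2=C_1T'l$, which is $o(n)$. If $C_1$ is large,
\[
R\big(\mu_l/\sqrt{C_1P'}\big)\le\big(C_1^{-1}+CC_1^{p/2-1}\big)\frac{b^2}{P'}\le\frac{b^2}{16P'},
\]
and the right side is at least one. We may thus take $D=b^2/16$. Then \eqref{eq:ray} and \eqref{eq:spike} give $\omega(r)\le Cb^2\le C(T')^{1/(1+p)}r^{m^*}$. By homogeneity,
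\begin{equation}\label{eq:up}
\omega(\sqrt n)\le C(Tn^p)^{1/(1+p)}\,n^{\delta-|m-m^*|/4}.
\end{equation}

The second target is $\theta=\sqrt ne_1$. Here $R^*\le R(n^{-1/(p+2)})\le Cn^{p/(p+2)}$, so we may take
\[
D=CP'n^{p/(p+2)}=Cn^\delta(n/T)^{p/(1+p)}.
\]
By \eqref{eq:spike}, $cn\le\hat r^2\le z_1^2/\mu_1+CD/\hat\gamma\le Cn$. Therefore \eqref{eq:ray} yields
\[
\omega(\sqrt n)\ge cn\hat\gamma\ge c(Tn^p)^{1/(1+p)}\,n^{-\delta/p}.
\]
For large $n$ this contradicts \eqref{eq:up}.
\end{proof}

\textbf{About $m$ and $\lambda$.}
One has $\zeta<1/10$ for all $p\in(0,1)$. By contrast, KRR with a parameter $\lambda$ fixed before seeing the outputs has price at least $cn^{2/(p+4)}\ge cn^{2/5}$. To see this, let $l=M(\lambda)+1$. The target $0$ gives a ratio of at least $(l-1)/4$. If $l\le c_1n$, the target $\sqrt ne_l$ has risk at least $n/4$ and $R^*\le Cl(n/l)^{p/(p+2)}$, which gives a ratio of at least $c(n/l)^{2/(p+2)}$.

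Changing the exponent therefore removes most of the cost of not tuning, but never all of it. The value of $\lambda$ in Theorem~\ref{th:poly} exceeds the one proposed in \cite{AK} by the factor $n^{p/((1+p)q)}$. For $p=1/2$, for instance, we obtain $m=2/3$, $\lambda=n^{-10/17}$ and a price of order $n^{8/85}$, against at least $cn^{4/9}$ for $m=2$.

\section{Conclusion}

We have determined when a function of the RKHS norm can take the place of parameter tuning. For the Gaussian kernel it can, with leading constant one, and the right function is $\frac2n\Delta(\|f\|_\h^2)$. For polynomial spectra it cannot, and $m$-RLSR with $m=2p/(1+p)$ is then optimal among all such functions up to a constant. This answers the question of \cite{SHS,AK} in the sense of the price. Theorems~\ref{th:gauss}, \ref{th:general} and~\ref{th:poly} concern the risk at the inputs, and only Theorem~\ref{th:pred} concerns new points. It remains open to extend the lower bounds to new points, and to close the logarithmic gap in Theorem~\ref{th:general}.

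\appendices

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

The vector $\xi$ is an orthogonal image of $(\varepsilon_i)$. For $a\in\R^n$, the Hanson--Wright inequality~\cite{RV} and the sub-Gaussian tail bound give
\[
\P\Big(\Big|\sum_ja_j(\xi_j^2-1)\Big|>t\Big)\le2e^{-c\min\{t^2/\|a\|^2,\ t/\|a\|_\infty\}},\qquad\P(|\langle a,\xi\rangle|>t)\le2e^{-ct^2/\|a\|^2}.
\]

(a) Let $Z=\max_{0\le l\le n}\{|\sum_{j\le l}(\xi_j^2-1)|-l/2\}$. Then $\P(Z>t)\le\sum_l2e^{-c(l+t)}$, so $\E Z\le C$. The sequence $(h_j)$ is nonincreasing with values in $[0,1]$. It is therefore a convex combination of the indicators of the sets $\{j\le l\}$, and both inequalities follow.

(b) We have
\begin{align*}
L-R&=\sum_jh_j^2(\xi_j^2-1)-2\sum_jh_j(1-h_j)\theta_j\xi_j,\\
S+2N-R&=-\sum_j(2h_j-h_j^2)(\xi_j^2-1)+2\sum_j(1-h_j)^2\theta_j\xi_j.
\end{align*}
In each of the four sums, the squared coefficients add up to at most $4R$. For fixed $\gamma$, both expressions are thus bounded in absolute value by $C(\sqrt{R\log n}+\log n)$, with probability at least $1-n^{-10}$. Following \cite{AB}, take a union bound over the $n^4+1$ values of $\gamma$ at which $n^3N(\gamma)$ is an integer. Between neighbouring values, $(h_j)$ moves by at most $n^{-3}$ in $\ell_1$. So $L$, $R$, $S$ and $N$ move by at most $Cn^{-3}(1+\|\theta\|^2+\|\xi\|^2)$, which is bounded under \eqref{eq:blocks}. This gives \eqref{eq:mallows}.

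For \eqref{eq:blocks}, apply the two tail bounds on each of the at most $n^2$ intervals. They give $\|\theta_I\|^2+2\langle\theta_I,\xi_I\rangle\ge-C\log n$ and $|\|\xi_I\|^2-\#I|\le C(\sqrt{\#I\log n}+\log n)$. \qed

\section{Spectrum of the Gaussian Gram Matrix}\label{app:spec}

We prove that $V(\gamma)\simeq N(\gamma)\simeq\min\{n,\Delta(1/\gamma)\}$. After rescaling the inputs, $k(x,x')=e^{-\|x-x'\|^2/2}$. The functions $\phi_\alpha(x)=e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$, $\alpha\in\mathbb N^d$, form an orthonormal basis of $\h$~\cite{SHS06}. There are $D_t=\binom{t+d}d\sim t^d/d!$ multi-indices with $|\alpha|\le t$. By the multinomial formula, for $t\ge1$,
\begin{equation}\label{eq:taylor}
\sup_{x\in Q}\sum_{|\alpha|>t}\phi_\alpha(x)^2\le C^t/t!.
\end{equation}
Note also that $\Delta(u)\sim a^dD_t$ when $t\to\infty$ and $\log u\sim at\log t$.

We recall two facts about a polynomial $g$ of degree at most $t$. First, its monomial coefficients are at most $C^t\sup_Q|g|$ in absolute value, as one sees by expanding it in tensor Chebyshev polynomials. Second, by the multivariate Remez inequality~\cite{BG}, every $E\subset Q$ of positive volume satisfies
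\begin{equation}\label{eq:remez}
\sup_Q|g|\le\big(4d\,\mathrm{vol}(Q)/\mathrm{vol}(E)\big)^t\sup_E|g|.
\end{equation}

\emph{Upper bound.} This is the usual truncation argument, see \cite{Kuhn}. By \eqref{eq:taylor}, $K/n$ is the sum of two positive semidefinite matrices, one of rank at most $D_t$ and one of trace at most $C^t/t!$. So $\sum_{j>D_t}\mu_j\le C^t/t!$. Let $t$ be the least positive integer with $C^t/t!\le\gamma$. Then $N(\gamma)\le D_t+1$, and $\log(1/\gamma)\sim t\log t$ as $\gamma\to0$. Hence, for all inputs in $Q$,
\begin{equation}\label{eq:Nup}
V(\gamma)\le N(\gamma)\le\min\{n,\ (1+\epsilon)\Delta(1/\gamma)+C_\epsilon\}.
\end{equation}

\emph{Lower bound.} Fix a rational $\epsilon\in(0,1)$, and let $t$ run over the grid of integers $\lceil(1+\epsilon)^v\rceil\ge3$, $v\in\mathbb N$. Consider the square matrix $F=(\phi_\alpha(x_i))_{i\le D_t,\,|\alpha|\le t}$. Let $\delta_i$ be the distance from its row $i$ to the span of the other rows.

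Condition on the other inputs, and choose a unit vector $(b_\alpha)$ orthogonal to their rows. Then $\delta_i\ge c|g(x_i)|$, where $g(x)=\sum_\alpha b_\alpha x^\alpha/\sqrt{\alpha!}$. Some coefficient of $g$ is at least $(D_t\,t!)^{-1/2}$ in absolute value, so $\sup_Q|g|\ge C^{-t}(t!)^{-1/2}$. By \eqref{eq:remez}, the set where $|g|\le(\log t)^{-2t}\sup_Q|g|$ has volume at most $C/\log^2t$. Since the density is bounded,
\[
\P\big(\delta_i<(C\log^2t)^{-t}(t!)^{-1/2}\big)\le C/\log^2t.
\]
Call such a row bad. The probability that more than $\epsilon D_t$ rows are bad is at most $C/(\epsilon\log^2t)$, which is summable along the grid. By the Borel--Cantelli lemma, there is almost surely a $t_0$ beyond which this does not happen.

Let $F'$ consist of the good rows. Deleting rows can only increase the distances. The diagonal entries of $(F'F'^\top)^{-1}$ are the inverse squares of these distances, a fact used in the same way in \cite{TV}. After enlarging $t_0$,
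\[
\operatorname{tr}(F'F'^\top)^{-1}\le D_t(C\log^2t)^{2t}\,t!\le t^{(1+\epsilon)t}.
\]
For $n\ge D_t$, the principal submatrix of $K$ on the good rows dominates $F'F'^\top$. By interlacing, at least $(1-\epsilon)D_t$ of the $\mu_j$ are at least $t^{-(1+\epsilon)t}/n$.

Given $n$ and $\gamma$, let $t\ge t_0$ be the largest grid point with $D_t\le n$ and $t^{(1+\epsilon)t}\le1/(n^2\gamma)$. These eigenvalues are then at least $n\gamma$, so $V(\gamma)\ge(1-\epsilon)D_t-2$. The next grid point violates one of the two conditions, which gives
\[
\min\{n,\Delta(1/(n^2\gamma))\}\le(1+C\epsilon)D_t+C_\epsilon.
\]
If there is no such $t$, this minimum is at most $C_\epsilon$. With \eqref{eq:slow}, we obtain $\min\{n,\Delta(1/\gamma)\}\preceq V(\gamma)$. \qed

\section{Proof of Theorem~\ref{th:pred}}\label{app:pred}

Here constants may depend on $f^*$ and $\sigma$. Dividing the outputs by $\sigma$ replaces $\Delta(u)$ in \eqref{eq:free} by $\Delta(\sigma^2u)\simeq\Delta(u)$. This affects none of the steps below, so we take $\sigma=1$. Let $\mathcal P_t$ be the span of the $\phi_\alpha$ with $|\alpha|\le t$. We use two known results.
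\begin{itemize}
\item Jackson's theorem~\cite{Timan}: a function in $C^\nu(Q)$ is within $Ct^{-\nu}$, uniformly on $Q$, of a polynomial of degree at most $t$.
\item Theorem~1 of \cite{CDL}: suppose that $\|g\|_\infty^2\le\Theta\|g\|_2^2$ on a space of dimension $D$, and let $0<\delta<1$. Then $|\|g\|_n^2-\|g\|_2^2|\le\delta\|g\|_2^2$ on that space with probability at least $1-2De^{-c_\delta n/\Theta}$, where $c_\delta>0$.
\end{itemize}

\emph{Step 1: the oracle risk.} Jackson's theorem applied to $e^{\|x\|^2/2}f^*$ gives $f_t\in\mathcal P_t$ with $\|f_t-f^*\|_\infty\le Ct^{-\nu}$. The coefficient bound of Appendix~\ref{app:spec} gives $\|f_t\|_\h^2\le C^tt!$. Moreover
\[
B(\gamma)\le A(\gamma)=n\min_{f\in\h}\{\|f-f^*\|_n^2+\gamma\|f\|_\h^2\}.
\]
Taking $t=\lceil n^{1/(2\nu+d)}\rceil$ and $\gamma=t^{-2t}$, and using \eqref{eq:Nup}, we find
\begin{equation}\label{eq:rate}
R^*\le Cn^{d/(2\nu+d)}.
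\end{equation}

\emph{Step 2: the loss at the inputs.} The function $\tilde f$ minimizes the residual sum of squares on the ball of radius $\|\tilde f\|_\h$, so $\tilde f=\hat f_{\tilde\gamma}$ for some $\tilde\gamma$. Write $\Delta_\gamma=\Delta(\|\hat f_\gamma\|_\h^2)$. On the ridge path, the objective \eqref{eq:free} minus $\|\xi\|^2$ equals
\[
(1+2\Delta_\gamma/n)S(\gamma)+2\Delta_\gamma\|\xi\|^2/n.
\]
For feasible $\gamma$, we have $\Delta_\gamma/n\le1/\log n$ and $\Delta_\gamma\simeq N(\gamma)\preceq R(\gamma)$. By \eqref{eq:mallows} and \eqref{eq:blocks}, for large $n$ this expression differs from $R(\gamma)$ by at most $\epsilon R(\gamma)+C_\epsilon\log^dn$. The point $\gamma^*$ is feasible, by \eqref{eq:rate} and Lemma~\ref{lem:df}. Hence
\begin{equation}\label{eq:in}
L(\tilde\gamma)\preceq R(\tilde\gamma)\preceq R^*.
\end{equation}

\emph{Step 3: comparison of the two norms.} Now let $t=\lfloor(n/\log^2n)^{1/(2d)}\rfloor$. An expansion in tensor Legendre polynomials gives $\|g\|_\infty^2\le Ct^{2d}\|g\|_2^2$ on $\mathcal P_t$. So for each fixed $\delta$, the conclusion of \cite{CDL} holds on $\mathcal P_t$ with probability tending to one.

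Let $f\in\h$. By \eqref{eq:taylor} and Step~1, $f-f^*$ is within $Ct^{-\nu}+(C^t/t!)^{1/2}\|f\|_\h$ of an element of $\mathcal P_t$, uniformly on $Q$. Let $X$ and $X'$ stand for $\|f-f^*\|_n^2$ and $\|f-f^*\|_2^2$, in either order. Then
\begin{equation}\label{eq:transfer}
X\le(1+\epsilon)X'+C_\epsilon\big(t^{-2\nu}+t^{-3t/4}\|f\|_\h^2\big).
\end{equation}
The same holds with $f^*$ replaced by $0$. Put $\gamma_0=t^{-t/2}$. For $\gamma\ge\gamma_0$ we have $\|\hat f_\gamma\|_\h^2\le t^{t/2}\|z\|^2/n$. The remainder in \eqref{eq:transfer} for $f=\hat f_\gamma$ is then at most $C_\epsilon t^{-2\nu}$, both on $\Ev$ and in expectation.

\emph{Step 4: conclusion.} By Lemma~\ref{lem:df}, $V(\gamma_0)\ge ct^d$ for large $n$. Since $\nu>d/2$, both $R^*$ and $nt^{-2\nu}$ are $o(t^d)$. Therefore $\gamma^*\ge\gamma_0$ and, by \eqref{eq:in}, $\tilde\gamma\ge\gamma_0$. From \eqref{eq:in} and \eqref{eq:transfer},
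\[
\|\tilde f-f^*\|_2^2\le(1+\epsilon)^2R^*/n+C_\epsilon(\log^dn/n+t^{-2\nu}).
\]
Together with \eqref{eq:rate}, this proves the rate.

It remains to bound $R^*/n$ by the prediction risk of every $\hat f_\gamma$. For $\gamma\ge\gamma_0$, taking expectations in \eqref{eq:transfer} gives
\[
R^*/n\le(1+\epsilon)\E\|\hat f_\gamma-f^*\|_2^2+C_\epsilon t^{-2\nu}.
\]
For $\gamma<\gamma_0$, note that the variance of $\hat f_\gamma(x)$ is $\|(K+n\gamma I)^{-1}(k(x,x_i))_i\|^2$, which is nonincreasing in $\gamma$. So $\E\|\hat f_\gamma-f^*\|_2^2$ is at least the integrated variance at $\gamma_0$. By \eqref{eq:transfer} for the zero target, this is at least $V(\gamma_0)/(2n)-Ct^{-2\nu}$, which exceeds $R^*/n$ for large $n$. Finally, $C_\epsilon\log^dn\le\tau_n$ and $C_\epsilon t^{-2\nu}\le(\log^3n/n)^{\nu/d}$ for large $n$. Renaming $\epsilon$ gives the theorem.

For Algorithm~1, replace $\gamma^*$ in Step~2 by the largest grid point $\gamma'\le\gamma^*$, which exists because $\gamma^*\ge\gamma_0\ge n^{-n}$. We have $B(\gamma')\le B(\gamma^*)$ and, by Lemma~\ref{lem:df} and \eqref{eq:slow}, $V(\gamma')\preceq V(\gamma^*)$. Thus $R(\gamma')\preceq R^*$, and the rest of the proof is unchanged. \qed

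\end{document}
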